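\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Qcal}{\mathcal{Q}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\pa}{\operatorname{pa}}
\newcommand{\doop}{\operatorname{do}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\tQ}{\widetilde Q}

\title{A Percolation Threshold for Causal Falsification:\\When Experiments Can Expose a Confounded Generator}
\author{Claude}
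\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An adversary who knows the true system can name the intervention on which a structural generator fails most. A real experimentalist must find it among exponentially many candidates. We show that under hidden confounding this task has a sharp phase transition. Say that confounding has strength $\gamma$ if no value of the latent variables pushes a mechanism's probabilities below $1-\gamma$ times their average. Consider $d$ discrete variables, each with boundedly many observed parents and each confounded with at most $\Delta$ others. If $\gamma<1/(\Delta-1)$, then $\operatorname{poly}(d/\varepsilon)$ uniformly random experiments determine every interventional law to total variation $\varepsilon$. The graphs may be unknown, the latent variables arbitrary, and all variables may lie in one confounded component. If $\gamma>1/(\Delta-1)$, then over a sufficiently large constant alphabet every adaptive strategy needs $2^{\Omega(d)}$ experiments, even to reject a generator that an informed adversary refutes with one sample. When the confounding graph lies in $\Z^D$, the transition occurs exactly at the site percolation threshold of $\Z^D$. The positive result rests on a local-to-global inequality between causal models with different graphs. The lower bounds use confounders to implement error-correcting codes and noise-tolerant secure computation.
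\end{abstract}

\noindent\textbf{Keywords:} structural causal models; model falsification; intervention design; latent confounding; sensitivity analysis; percolation.

\section{Introduction}

A causal generator on $d$ variables makes a prediction for each of exponentially many interventions. Only a few of these predictions can be checked. Trust in the generator therefore depends on whether a large error under some intervention must leave a trace in the experiments one can afford.

Adversarial Causal Intervention Falsification (ACIF) \cite{eslami} expresses this issue through two games. In the \emph{oracle} game, an adversary knows the true system and selects the worst intervention. In the \emph{prospective} game, experiments must be selected from past data. That work analyzes prospective selection for finite classes under a balanced-separation assumption, and lists latent confounding among its failure modes. We ask when a prospective experimentalist can match the oracle on confounded systems.

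The existing answer is given by the size of the largest confounded component \cite{abdk}. Polynomially many samples suffice when that size is bounded, and the worst-case cost is exponential in it. This criterion ignores how strong the confounding is. If every variable is very slightly confounded with a neighbor, the whole system may form one component, and the guarantee is lost.

We show that the relevant objects are the components left after deleting each variable independently with probability $1-\gamma$, where $\gamma$ is the strength of confounding. For the two families below, the cost of falsification changes exactly where this random graph starts to percolate.

\begin{center}
\begin{tabular}{llll}
\toprule
Confounding graphs & Threshold $\gamma_c$ & Experiments, $\gamma<\gamma_c$ & Experiments, $\gamma>\gamma_c$\\
\midrule
Maximum degree $\Delta\ge3$ & $1/(\Delta-1)$ & $\operatorname{poly}(d/\varepsilon)$ & $2^{\Omega(d)}$\\
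Subgraphs of $\Z^D$, $D\ge2$ & $p_c^{\rm site}(\Z^D)$ & $\operatorname{poly}(d/\varepsilon)$ & $2^{\Omega(\sqrt{d/\log d})}$\\
\bottomrule
\end{tabular}
\end{center}
The upper bounds hold for every fixed alphabet. The lower bounds hold for all alphabets above a constant size, which depends on $\gamma$ and the family but not on $d$.

\paragraph{Contributions.}
\begin{enumerate}[leftmargin=1.5em]
\item We bound the worst-intervention discrepancy of two models by a percolation probability plus their discrepancy on local events under a random intervention (Theorem~\ref{thm:local}). The models may have different causal orders and different confounders.
\item Below the threshold, we learn all interventional laws from polynomially many nonadaptive experiments (Theorem~\ref{thm:upper}). We assume no faithfulness, positivity, separation, or bound on latent cardinality. When the graphs are known, the running time is polynomial too (Proposition~\ref{prop:time}).
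\item At every strength above the threshold, we construct systems on which the oracle needs one sample and every prospective strategy needs the number of experiments in the table (Theorems~\ref{thm:degree} and~\ref{thm:lattice}). This holds even if the graphs are known and each experiment reveals an exact law.
\end{enumerate}

\section{Background and related work}

\subsection{Learning and testing with interventions}

The closest earlier work is that of Acharya, Bhattacharyya, Daskalakis and Kandasamy \cite{abdk}, who use the same worst-intervention total variation distance. For bounded in-degree and bounded confounded components, they learn and test with $O(\log d)$ interventions and polynomially many samples. They also prove a lower bound exponential in the component size, with no restriction on confounding strength. Finite-sample estimation of identifiable effects in \cite{bgkrv} likewise assumes bounded components. These works rely on the factorization of Tian and Pearl \cite{tianpearl}, and so do we.

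\subsection{Sensitivity models}

Sensitivity analysis limits how far a hidden variable can move a probability. The marginal sensitivity model \cite{tan} compares a treatment probability given the confounder with its average over the confounder. Definition~\ref{def:strength} is a one-sided analogue, imposed on each mechanism, with the average taken under intervention on the observed parents.

\subsection{Percolation, codes, and secure computation}

Reading noise as the random deletion of sites is a known device. It appears in the simulation of noisy quantum circuits \cite{aharonov} and in information-percolation bounds for reconstruction \cite{abbe,pw}. Our first lower bound combines Tanner's graph codes \cite{tanner} with the idea that a locally computed map can have output that is uniform on all small sets \cite{mst}. Our second uses Barrington's programs \cite{barrington} and Kilian's randomization \cite{kilian}, as in private simultaneous messages \cite{fkn}. Its noise tolerance is proved by a contour argument of the kind used for topological memories \cite{dklp}. To our knowledge, neither the causal inequality nor the threshold has appeared before.

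\section{Problem formulation}

\subsection{Generators, interventions, and confounding strength}

The observed variables $X_1,\dots,X_d$ take values in an alphabet $\Sigma$ of size $s\ge2$. A model $M$ has a directed acyclic graph on $[d]$ with in-degree at most $k\ge1$, and finitely many independent latent variables $U=(U_a)$ on arbitrary probability spaces. Variable $j$ is drawn from a kernel $p_j(x_j\mid x_{\pa(j)},u)$ that reads a specified subset of the latent variables. The \emph{confounding graph} $G_M$ joins two observed variables when they read a common latent variable.

An intervention is a vector $q\in\Qcal=(\Sigma\cup\{*\})^d$. It leaves free the variables in $F(q)=\{j:q_j=*\}$ and fixes the others. For $B\subseteq[d]$, define
\[
Q_B(x)=\E\prod_{j\in B}p_j(x_j\mid x_{\pa(j)},U),\qquad Q_j=Q_{\{j\}},\qquad Q_\varnothing=1.
\]
The post-intervention law is $P_M^q(x)=Q_{F(q)}(x)$ for $x$ consistent with $q$, and zero otherwise. If $B$ and $B'$ are disjoint and no edge of $G_M$ joins them, independence gives
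\begin{equation}\label{eq:factor}
Q_{B\cup B'}=Q_BQ_{B'}.
\end{equation}

\begin{definition}[Confounding strength]\label{def:strength}
Let $0<\gamma\le1$. A model has strength at most $\gamma$ if
\[
p_j(x_j\mid x_{\pa(j)},u)\ge(1-\gamma)\,Q_j(x)\qquad\text{for all }j,x,u.
\]
\end{definition}

Unconfounded models, including deterministic ones, satisfy this for every $\gamma$. Every model satisfies it for $\gamma=1$. For a family $\Gcal$ of graphs, let $\Mcal(\Gcal,\gamma)$ consist of the models with $G_M\in\Gcal$ and strength at most $\gamma$. The parameters $d,s,k$ are implicit.

\subsection{Oracle and prospective falsification}

We allow all critics with values in $[0,1]$, so the discrepancy $d_q(M,M')$ is the total variation distance between $P_M^q$ and $P_{M'}^q$. The oracle value and its average-case counterpart are
\[
V(M,M')=\max_{q\in\Qcal}d_q(M,M'),\qquad
\overline V(M,M')=\frac1{|\Qcal|}\sum_{q\in\Qcal}d_q(M,M').
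\]
An \emph{experiment} chooses $q$, possibly adaptively, and returns one draw from $P_{M_\star}^q$. Here $M_\star$ is the unknown true model in the class.

An \emph{$\varepsilon$-falsifier} for a given generator $M_0$ in the class accepts when $M_\star=M_0$ and rejects when $V(M_\star,M_0)>\varepsilon$. An \emph{$\varepsilon$-learner} outputs a family of interventional laws within $V$-distance $\varepsilon$ of the truth. Both must succeed with probability at least $2/3$.

\subsection{Percolation on the confounding graph}

Let $A$ contain each vertex of a graph $G$ independently with probability $\gamma$. Vertices in $A$ are \emph{open}, and the others are \emph{closed}. Put
\[
\tau_L(G)=\Pr\{G[A]\text{ has a component with more than }L\text{ vertices}\}.
\]
We study two families. The family $\Gcal_\Delta$ contains all graphs of maximum degree at most $\Delta\ge3$, and has $\gamma_c=1/(\Delta-1)$. The family $\Lcal_D$ contains all graphs isomorphic to a subgraph of $\Z^D$, $D\ge2$, and has $\gamma_c=p_c^{\rm site}(\Z^D)$.

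We use two classical facts about site percolation on $\Z^D$.
\begin{enumerate}[label=(P\arabic*),leftmargin=3em]
\item If $\gamma<p_c^{\rm site}$, the size of the open cluster of the origin has an exponentially decaying tail \cite{ab,kesten,menshikov}.
\item If $\gamma>p_c^{\rm site}$, then with probability tending to one as $b\to\infty$, the open subgraph of $\{0,\dots,2b\}^D$ has a component that meets every face and contains every open path in the cube of $\ell_\infty$-diameter at least $b$ \cite{gm,pp}.
\end{enumerate}

\begin{lemma}[Subcritical components]\label{lem:tail}
For either family and every $\gamma<\gamma_c$, there are $C_0,a>0$ such that $\tau_L(G)\le C_0de^{-aL}$ for all $L\ge1$ and all $d$-vertex graphs $G$ in the family.
\end{lemma}

\begin{proof}
For $\Lcal_D$, apply (P1) and a union bound. For $\Gcal_\Delta$, explore the cluster of an open vertex in breadth-first order. Processing its first $L$ vertices examines at most $(\Delta-1)L+1$ further vertices. If the cluster has more than $L$ vertices, at least $L$ of those examined are open. With $\mu=\gamma(\Delta-1)<1$, Markov's inequality gives
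\[
\Pr\{\Bin((\Delta-1)L+1,\gamma)\ge L\}
\le\mu^L\bigl(1+\gamma(\mu^{-1}-1)\bigr)^{(\Delta-1)L+1}
\le e\,(\mu e^{1-\mu})^L .
\]
Since $\mu e^{1-\mu}<1$, a union bound over starting vertices finishes the proof.
\end{proof}

\section{Population theory}

\subsection{The percolation representation}

For a model of strength at most $\gamma$, the function
\[
\widetilde p_j=\frac{p_j-(1-\gamma)Q_j}{\gamma}
\]
is a probability kernel whose average over $U$ is $Q_j$. Write $\tQ_B=\E\prod_{j\in B}\widetilde p_j$. These factors satisfy \eqref{eq:factor}, and $\tQ_j=Q_j$.

For $A\subseteq[d]$, let $M_A$ be the model that uses $\widetilde p_j$ for $j\in A$ and the unconfounded kernel $Q_j$ for $j\notin A$. If $B\subseteq A$ or $|B|=1$, the factor of $M_A$ on $B$ is $\tQ_B$.

\begin{lemma}[Representation and inversion]\label{lem:rep}
For the random open set $A$ and every $q$, we have $P_M^q=\E_AP_{M_A}^q$. Moreover,
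\begin{equation}\label{eq:invert}
\tQ_B=\gamma^{-|B|}\sum_{T\subseteq B}(\gamma-1)^{|B\setminus T|}\,Q_T\prod_{j\in B\setminus T}Q_j .
\end{equation}
If $|B|\le L$ and the factors with nonempty index on the right are each changed by at most $\eta$ within $[0,1]$, then the right side changes by at most $(4/\gamma)^L\eta$.
\end{lemma}

\begin{proof}
The two identities follow by expanding $\prod_j(\gamma\widetilde p_j+(1-\gamma)Q_j)$ and $\prod_j(p_j-(1-\gamma)Q_j)$ and taking expectations. The sum in \eqref{eq:invert} has at most $2^L$ terms. Each contains at most $L\le2^L$ factors that can change.
\end{proof}

The next lemma replaces a positivity assumption. It says that a sample rarely lands where a local factor is small.

\begin{lemma}[Inverse moments]\label{lem:inverse}
For any model, any $q$ and any $B\subseteq F(q)$,
\[
\E_{X\sim P_M^q}\frac1{Q_B(X)}\le s^{(k+1)|B|}.
\]
\end{lemma}

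\begin{proof}
Realize the kernels as $X_j=f_j(X_{\pa(j)},U,E_j)$ with independent private noises $E_j$. The factor $Q_B$ depends only on the coordinates in $S=B\cup\pa(B)$. The event $X_S=y$ implies that $f_j(y_{\pa(j)},U,E_j)=y_j$ for all $j\in B$, and the latter event has probability $Q_B(y)$. Hence $\Pr\{X_S=y\}\le Q_B(y)$. Each of the at most $s^{(k+1)|B|}$ possible values of $X_S$ therefore contributes at most one to the expectation.
\end{proof}

\subsection{From local critics to the worst intervention}

A \emph{random experiment} draws $q$ uniformly from $\Qcal$ and records $(q,X)$. An \emph{$L$-local event} prescribes the pair $(q_j,X_j)$ for at most $(2k+1)L$ indices $j$. Let $W_L(M,M')$ be the largest difference between the probabilities that two models give to an $L$-local event. Then $W_L\le\overline V$. Set
\[
\chi=4(s+1)^{3k+2}/\gamma .
\]

\begin{theorem}[Local-to-global inequality]\label{thm:local}
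Let $M$ and $M'$ have strength at most $\gamma$. Their directed graphs and their confounding graphs may differ. For every integer $L\ge1$,
\[
V(M,M')\le\tau_L(G_M)+\tau_L(G_{M'})+3d\,\chi^L\,W_L(M,M').
\]
\end{theorem}

\begin{proof}
Primes refer to $M'$.

\emph{Step 1: small factors are close.} Fix $x$ and $|B|\le L$, and let $S=(\pa(B)\cup\pa'(B))\setminus B$. Consider the event that $q$ fixes $S$ to $x_S$, leaves $B$ free, and $X_B=x_B$. It is $L$-local. Its probability is $(s+1)^{-|B\cup S|}Q_B(x)$ under $M$, and the same expression with $Q'_B$ under $M'$. Lemma~\ref{lem:rep} then gives
\begin{equation}\label{eq:close}
|\tQ_B(x)-\tQ'_B(x)|\le\eta:=(4/\gamma)^L(s+1)^{(2k+1)L}\,W_L(M,M')
\qquad(|B|\le L).
\end{equation}

\emph{Step 2: the two factorizations have a common refinement.} Fix $q$, write $F=F(q)$, and use the same open set $A$ for both models. Except with probability $\tau_L(G_M)+\tau_L(G_{M'})$, all components of $G_M[A]$ and $G_{M'}[A]$ have size at most $L$. Fix such an $A$.

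Let $\Pcal$ partition $F$ into the components of $G_M[A\cap F]$ and the singletons of $F\setminus A$. Define $\Pcal'$ likewise. Let $\Rcal$ consist of the nonempty intersections of their blocks. Write $P=P_{M_A}^q$ and $P'=P_{M'_A}^q$. At every $x$ consistent with $q$, identity \eqref{eq:factor} gives
\begin{equation}\label{eq:refine}
P=\prod_{B\in\Pcal}\tQ_B,\quad
P'=\prod_{B\in\Pcal'}\tQ'_B,\quad
\prod_{B\in\Pcal'}\tQ_B=\prod_{B\in\Rcal}\tQ_B,\quad
\prod_{B\in\Rcal}\tQ'_B=\prod_{B\in\Pcal}\tQ'_B .
\end{equation}
For the third identity, note that the pieces into which $\Pcal$ cuts a block of $\Pcal'$ lie in different components of $G_M[A\cap F]$. The fourth is symmetric.

\emph{Step 3: compare the laws multiplicatively.} Take $x$ with $P(x)>0$. Every block $B$ of the three partitions is a singleton or a subset of $A$. Thus $\tQ_B$ is a factor of $M_A$, and $\tQ_B(x)\ge P(x)>0$. Put $e_B=\eta/\tQ_B(x)$. By \eqref{eq:close},
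\[
\tQ'_B\ge(1-e_B)_+\tQ_B
\qquad\text{and}\qquad
\tQ_B\ge\frac{\tQ'_B}{1+e_B}\ge(1-e_B)_+\tQ'_B .
\]
Start from $P'$. Apply the first inequality on $\Pcal'$, the second on $\Rcal$, and the first on $\Pcal$, passing between partitions by \eqref{eq:refine}. This yields
\[
P'(x)\ge P(x)\prod_B(1-e_B)_+\ge P(x)\Bigl(1-\sum_Be_B\Bigr),
\]
where $B$ runs through the at most $3d$ blocks, with multiplicity. By Lemma~\ref{lem:inverse} applied to $M_A$,
\[
d_q(M_A,M'_A)=\E_P(1-P'/P)_+\le3d\,s^{(k+1)L}\eta\le3d\,\chi^LW_L(M,M').
\]
Average over $A$ using Lemma~\ref{lem:rep}, and maximize over $q$.
\end{proof}

\begin{corollary}[Random interventions compete with the oracle]\label{cor:holder}
Let $\Gcal$ be $\Gcal_\Delta$ or $\Lcal_D$, and let $\gamma<\gamma_c$. There are $C,c>0$, independent of $d$, such that all $M,M'\in\Mcal(\Gcal,\gamma)$ satisfy
\[
\overline V(M,M')\le V(M,M')\le C\,d\,\overline V(M,M')^{c}.
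\]
\end{corollary}

\begin{proof}
The case $\overline V=0$ is immediate. Otherwise apply Lemma~\ref{lem:tail} and Theorem~\ref{thm:local} with $L=\max\{1,\lceil\log(1/\overline V)/(a+\log\chi)\rceil\}$. This gives $c=a/(a+\log\chi)$ and $C=2C_0+3\chi$.
\end{proof}

\section{Finite-sample theory}

\subsection{A version space from random experiments}

Perform $N$ independent random experiments and put $\xi=\varepsilon/(12d\chi^L)$. The \emph{version space} consists of the models in the class that give every $L$-local event a probability within $\xi$ of its empirical frequency.

\begin{theorem}[Polynomial learning below the threshold]\label{thm:upper}
Let $\varepsilon,\delta\in(0,1/2]$. Suppose $\tau_L(G)\le\varepsilon/4$ for every $d$-vertex $G\in\Gcal$, and
\[
N\ge\frac{72d^2\chi^{2L}}{\varepsilon^2}\Bigl((2k+1)L\log(2sd+1)+\log\frac2\delta\Bigr).
\]
If $M_\star\in\Mcal(\Gcal,\gamma)$, then with probability at least $1-\delta$ the version space contains $M_\star$, and each of its members satisfies $V(M_\star,M)\le\varepsilon$.

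In particular, for $\Gcal_\Delta$ or $\Lcal_D$ and $\gamma<\gamma_c$, both $\varepsilon$-learning and $\varepsilon$-falsification take at most $(d/\varepsilon)^C\log(2/\delta)$ experiments. The constant $C$ depends only on $s,k,\gamma$ and the family.
\end{theorem}

\begin{proof}
Each pair $(q_j,X_j)$ has $2s$ possible values, so there are at most $(2sd+1)^{(2k+1)L}$ local events. By Hoeffding's inequality, with probability at least $1-\delta$ all their empirical frequencies are accurate to within $\xi$. Then $M_\star$ is in the version space, and every member $M$ has $W_L(M_\star,M)\le2\xi$. Theorem~\ref{thm:local} gives
\[
V(M_\star,M)\le\varepsilon/2+6d\chi^L\xi=\varepsilon .
\]
To learn, output any member. To falsify $M_0$, reject if it is not a member. Below the threshold, Lemma~\ref{lem:tail} permits $L=O(\log(d/\varepsilon))$.
\end{proof}

\begin{remark}[The critical point]
For $\Gcal_\Delta$ at $\gamma=\gamma_c$, a cluster is dominated by its root together with $\Delta$ critical branching processes of finite variance. It therefore exceeds size $L$ with probability $O(L^{-1/2})$. Markov's inequality for the number of vertices in such clusters gives $\tau_L=O(dL^{-3/2})$. Hence $\exp(O((d/\varepsilon)^{2/3}))$ experiments suffice at the threshold itself.
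\end{remark}

\subsection{A polynomial-time generator}

\begin{proposition}[Efficient simulation]\label{prop:time}
Let $\Gcal$ be $\Gcal_\Delta$ or $\Lcal_D$, let $\gamma<\gamma_c$, and suppose both graphs of $M_\star$ are known. From the data of Theorem~\ref{thm:upper}, one can construct in polynomial time a polynomial-time sampler. With probability at least $1-\delta$, its output law is within $\varepsilon$ of $P_{M_\star}^q$ for every input $q$.
\end{proposition}

\begin{proof}
Write $G=G_{M_\star}$ and take $L=O(\log(d/\varepsilon))$. A graph of maximum degree $\Delta$ has at most $(e\Delta)^t$ connected $t$-sets through a given vertex. Thus $G$ has polynomially many connected sets $B$ with $|B|\le L$.

For each such $B$ and each nonempty $T\subseteq B$, estimate the table of $Q_T$ using the events in Step~1 of Theorem~\ref{thm:local}, with $S=\pa(T)\setminus T$. Clip the estimates to $[0,1]$ and substitute them into \eqref{eq:invert}. When all local frequencies are accurate to within $\xi$, the resulting tables satisfy
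\[
|\widehat Q_B-\tQ_B|\le\eta:=(4/\gamma)^L(s+1)^{(k+1)L}\xi .
\]

Number the variables in topological order. Given $q$, draw $A$ and generate the free variables in that order. If $j\in A$, let $B_j$ be the component of $j$ in $G[A\cap F(q)\cap[j]]$. Otherwise let $B_j=\{j\}$. Draw $x_j$ with probability proportional to $\widehat Q_{B_j}(x)+2\eta$. If some $|B_j|>L$, output anything; this has probability at most $\varepsilon/4$.

Let $B_j^-=B_j\setminus\{j\}$. Under $(M_\star)_A$, the conditional probability of $x_j$ given the earlier variables is $\tQ_{B_j}/\tQ_{B_j^-}$, and $\sum_{x_j}\tQ_{B_j}=\tQ_{B_j^-}$. The sampler's conditional probability is at least
\[
\frac{\tQ_{B_j}}{\tQ_{B_j^-}+3s\eta}
\ge\frac{\tQ_{B_j}}{\tQ_{B_j^-}}\Bigl(1-\frac{3s\eta}{\tQ_{B_j^-}}\Bigr)_+ .
\]
Multiply over $j$ and apply Lemma~\ref{lem:inverse} as in Step~3. The total variation error for this $A$ is at most $3ds^{(k+1)L+1}\eta\le3d\chi^L\xi=\varepsilon/4$.
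\end{proof}

\section{Limits of sequential intervention selection}

\subsection{Hidden families}

\begin{definition}[Hidden family]
A finite family $(M_z)$ is \emph{$\rho$-hidden} behind $M_0$ if, for every $q\in\Qcal$, the equality $P_{M_z}^q=P_{M_0}^q$ holds for all but a fraction $\rho$ of the indices $z$.
\end{definition}

\begin{lemma}[Cost of a hidden family]\label{lem:hidden}
Suppose $(M_z)$ is $\rho$-hidden behind $M_0$ and $V(M_z,M_0)>\varepsilon$ for every $z$. Then every $\varepsilon$-falsifier for $M_0$, and every $(\varepsilon/2)$-learner, needs at least $1/(3\rho)$ experiments. This holds even if an experiment returns the exact law $P_{M_\star}^q$.
\end{lemma}

\begin{proof}
Fix the falsifier's internal randomness and run it on $M_0$ for $N$ experiments. For all but a fraction $N\rho$ of the indices $z$, model $M_z$ gives the same $N$ answers and hence the same decision. The acceptance probabilities must differ by at least $1/3$, so $N\rho\ge1/3$. A learner yields a falsifier by accepting exactly when its output is within $\varepsilon/2$ of $M_0$.
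\end{proof}

Both constructions below use two kinds of observed variables. \emph{Controls} have no parents or confounders and equal $0$ unless intervened upon. \emph{Sites} are the vertices of a graph, with one latent variable on each edge. A site reads at most one control and has no children. Thus an intervention determines a control vector and overwrites some sites.

Each site tosses a private coin. With probability $\gamma$ it is open and follows a prescribed rule. Otherwise it outputs a fresh uniform symbol. Each rule will have uniform output after averaging over the latent variables, for every control value. The strength is therefore at most $\gamma$. Adding constant variables or unused symbols preserves this, which lets us reach any larger $d$ or $s$.

\subsection{Bounded-degree confounding}

Write $e(S)$ for the number of edges inside a vertex set $S$. The construction uses a difference in density. Small sets in a random regular graph have little more than one edge per vertex, whereas supercritical percolation leaves a large set with noticeably more.

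\begin{lemma}[Sparse sets and an open core]\label{lem:graph}
Let $\Delta\ge3$ and $\gamma>1/(\Delta-1)$. There is $\kappa>0$ such that for every $\beta>0$ there is $\alpha>0$ with the following property. For all large even $n$, some $\Delta$-regular graph on $n$ vertices satisfies:
\begin{enumerate}[label=(\alph*)]
\item $e(S)\le(1+\beta)|S|$ whenever $|S|\le\alpha n$;
\item with probability $1-e^{-\Omega(n)}$, some set $K$ of open vertices has $e(K)-|K|\ge\kappa n$.
\end{enumerate}
\end{lemma}

\begin{proof}
With probability tending to one, a random $\Delta$-regular graph has at least $(\Delta-2-2\beta)|S|$ edges leaving every set $S$ of size at most $\alpha n$, for some $\alpha>0$ \cite[Theorem 4.16]{hlw}. This is (a). For any fixed radius, with probability tending to one, all but $o(n)$ of its vertices have a tree as their neighborhood of that radius \cite{bollobas}. We deduce (b) from this second property.

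Call a directed edge $v\to w$ \emph{$T$-alive} if an open path with $T$ vertices starts at $w$ and avoids $v$. On the $\Delta$-regular tree this has probability $\zeta_T$, where
\[
\zeta_1=\gamma,\qquad\zeta_{T+1}=\gamma\bigl(1-(1-\zeta_T)^{\Delta-1}\bigr).
\]
The sequence decreases to a fixed point $\zeta$. It is positive because $\gamma(\Delta-1)>1$.

Let $K$ be the set of open vertices with at least two $T$-alive outgoing edges. An edge that is $(T+1)$-alive in both directions has both endpoints in $K$. Disjoint branches of a tree are independent, so
\[
\frac{\E[e(K)-|K|]}n\ge\frac\Delta2\zeta_{T+1}^2-\gamma\Pr\{\Bin(\Delta,\zeta_T)\ge2\}-o(1).
\]
For $I\sim\Bin(\Delta,\zeta)$, the fixed-point equation gives $\Delta\zeta^2=\gamma\,\E[I\mathbf 1_{I\ge2}]$. As $T\to\infty$, the first two terms on the right therefore tend to
\[
3\kappa:=\frac\gamma2\,\E(I-2)_+>0 .
\]
Fix $T$ so that $\E[e(K)-|K|]\ge2\kappa n$ for large $n$. Changing one vertex changes $e(K)-|K|$ by an amount bounded in terms of $\Delta$ and $T$. The bounded-differences inequality gives (b).
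\end{proof}

\begin{theorem}[Exponential cost above the threshold]\label{thm:degree}
Let $\Delta\ge3$ and $\gamma>1/(\Delta-1)$. There are $s_0,c>0$ such that, for $s\ge s_0$ and large $d$, the class $\Mcal(\Gcal_\Delta,\gamma)$ contains a model $M_0$ and an $e^{-cd}$-hidden family with $V(M_z,M_0)\ge1-e^{-cd}$ for every $z$. All these models have the same graphs, with in-degree at most one.
\end{theorem}

\begin{proof}
Take $\kappa$ from Lemma~\ref{lem:graph} and a positive rational $\beta\le\min\{\kappa/8,1/2\}$. Take the corresponding $\alpha$ and graph, on $n=2\lfloor d/4\rfloor$ vertices. Write $\partial v$ for the edges at $v$. Choose a constant integer $r$ such that $m=(1+2\beta)r$ is an integer and
\begin{equation}\label{eq:r}
r\ge\frac4\kappa,\qquad2^r\ge\frac2\alpha,\qquad
\sum_{t\ge1}\bigl(e\Delta\,2^{-\beta r}\bigr)^t\le\frac\kappa{4\Delta}.
\end{equation}

\emph{Step 1: a code that is uniform on small sets.} Give each vertex an independent uniform matrix $H_v\in\F_2^{m\times\Delta r}$. Call a connected vertex set $S$ a \emph{circuit} if there are vectors $y_e\in\F_2^r$, zero on all edges not inside $S$, such that
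\[
y_{\partial v}\ne0\quad\text{and}\quad H_vy_{\partial v}=0\qquad\text{for every }v\in S.
\]
A fixed set of size $t\le\alpha n$ admits at most $2^{(1+\beta)rt}$ choices of $y$. Each satisfies these conditions with probability at most $2^{-mt}$. The set is thus a circuit with probability at most $2^{-\beta rt}$.

Let $J$ be the union of all circuits of size at most $\alpha n$. Counting connected sets and using \eqref{eq:r} gives $\E|J|\le\kappa n/(4\Delta)$. Fix matrices for which $|J|$ obeys this bound.

Choose $\Lambda_v$ to have $\Delta r-m$ linearly independent rows in $\ker H_v$. Let the latent variables $U_e$ be independent and uniform on $\F_2^r$, and put
\[
Y_v=\Lambda_vU_{\partial v}\in\Sigma_0:=\F_2^{\Delta r-m}.
\]
Each $Y_v$ is uniform, and $s_0:=|\Sigma_0|\ge2^r$.

We claim that $(Y_v)_{v\in S}$ is jointly uniform whenever $S\cap J=\varnothing$ and $|S|\le\alpha n$. Otherwise a nontrivial combination $\sum_{v\in S}\lambda_v^\top Y_v$ vanishes identically. Put $a_v=\Lambda_v^\top\lambda_v\in\ker H_v$ on $S$, and $a_v=0$ elsewhere. Some $a_v$ is nonzero. For each edge $e=uv$, the coefficient of $U_e$ vanishes, so $a_{u,e}=a_{v,e}=:y_e$. Any connected component of the edges with $y_e\ne0$ gives a circuit inside $S$. This contradicts $S\cap J=\varnothing$.

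\emph{Step 2: the family is hidden.} Give each site $v$ its own control $Z_v$. For $z\in\Sigma_0^n$, an open site of $M_z$ outputs $Y_v$ if $v\notin J$ and $Z_v=z_v$. In all other cases it outputs a fresh uniform symbol. In $M_0$, every site always outputs a fresh uniform symbol.

By Step~1, the two models agree under every intervention whose control vector matches $z$ in at most $\alpha n$ places. For a fixed control vector and uniform $z$, matches are independent and have probability at most $\alpha/2$. Hoeffding's inequality shows that the family is $e^{-\alpha^2n/2}$-hidden.

\emph{Step 3: the oracle succeeds.} Apply $\doop(Z=z)$. Let $\mathcal E$ be the event that some set $K'$ satisfies
\begin{equation}\label{eq:dense}
r\,e(K')-m|K'|\ge\kappa rn/2
\end{equation}
and that the outputs on $K'$ lie in the range of the linear map $U\mapsto(Y_v)_{v\in K'}$.

Under $M_z$, take $K$ from Lemma~\ref{lem:graph}(b) and put $K'=K\setminus J$. Its sites all output $Y_v$, and
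\[
r\,e(K')-m|K'|\ge r\bigl(e(K)-|K|-\Delta|J|-2\beta n\bigr)\ge\kappa rn/2 .
\]
So $\mathcal E$ has probability $1-e^{-\Omega(n)}$.

Under $M_0$, the outputs are uniform. Exactly $\Delta|K'|-e(K')$ edges touch $K'$, so the range has codimension at least
\[
(\Delta r-m)|K'|-r\bigl(\Delta|K'|-e(K')\bigr)=r\,e(K')-m|K'| .
\]
By \eqref{eq:dense} and a union bound, $\mathcal E$ has probability at most $2^{n-\kappa rn/2}\le2^{-n}$.
\end{proof}

\subsection{Lattice confounding}

A lattice has dense small sets, so the preceding argument does not apply. Instead we let the sites reveal many local relations, none of which depends on $z$. The only information about $z$ is a group element carried along a long strip.

We use Barrington's theorem \cite{barrington} in the following form. If $\ell$ is a power of two, there is a sequence of $\ell^2$ instructions, each choosing an element of the symmetric group $S_5$ from one of $\ell$ input bits. The product of the chosen elements is a fixed $\sigma\ne1$ on the all-ones input and is $1$ on every other input. By negating inputs, we may replace the all-ones input by any $z\in\{0,1\}^\ell$ without changing which bit each instruction reads.

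\begin{theorem}[The lattice threshold]\label{thm:lattice}
Let $D\ge2$ and $\gamma>p_c^{\rm site}(\Z^D)$. There are $s_0,c>0$ such that, for $s\ge s_0$ and large $d$, the class $\Mcal(\Lcal_D,\gamma)$ contains a model $M_0$ and a $2^{-c\sqrt{d/\log d}}$-hidden family with $V(M_z,M_0)\ge1-4/d$ for every $z$. All these models have the same graphs, with in-degree at most one.
\end{theorem}

\begin{proof}
The constants $b$ and $R$ are chosen in Step~3. The sites form the strip
\[
S=\{0,\dots,n\}\times\{0,\dots,b(m_2+1)\}\times\{0,\dots,2b\}^{D-2},
\qquad n=b(m_1+1).
\]
Here $m_2=\lceil2\log_2d\rceil$, and $m_1$ is maximal subject to $|S|\le d/2$. Thus $n=\Theta(d/\log d)$. Column $i$ consists of the sites with first coordinate $i$.

Let $\ell$ be the largest power of two with $\ell^2\le n$. There are $\ell$ controls, each read as a bit according to whether it is nonzero. For $z\in\{0,1\}^\ell$, pad Barrington's program with identities to length $n$. Let $g_0,\dots,g_{n-1}$ be the elements it selects in $M_z$. In $M_0$, take every $g_i=1$. Put $\pi_i=g_0\cdots g_{i-1}$, with $\pi_0=1$.

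\emph{Step 1: the mechanisms.} Each edge carries an independent uniform pair $(h_e,t_e)\in S_5\times[R]$. We call $t_e$ its tag. Each site has a private element $w_v\in S_5$, equal to $1$ in columns $0$ and $n$ and uniform elsewhere. An open site $v$ in column $i$ reports $(y_{v,e},t_e)$ for each incident edge, where
\[
y_{v,e}=\begin{cases}w_vg_ih_e&\text{if $e$ leads to column $i+1$},\\ w_vh_e&\text{otherwise}.\end{cases}
\]
Missing edges are filled with fresh uniform pairs. The output is uniform on $(S_5\times[R])^{2D}$ after averaging over the latent variables, and it depends on at most one control. We take $s_0=(120R)^{2D}$.

\emph{Step 2: the family is hidden.} For $v$ in column $i$, set $\phi_v=w_v\pi_i^{-1}$. Set $h'_e=\pi_jh_e$, where $j$ is the larger column index among the endpoints of $e$. In every case,
\begin{equation}\label{eq:gauge}
y_{v,e}=\phi_vh'_e .
\end{equation}
The $h'_e$ and the $\phi_v$ in the interior columns are independent and uniform. In column $0$ we have $\phi_v=1$, and in column $n$ we have $\phi_v=\pi_n^{-1}$. The joint law of the sites therefore depends only on $\pi_n$. It equals the law under $M_0$ unless the control bits equal $z$. So the family is $2^{-\ell}$-hidden, and $\ell\ge\sqrt n/2$.

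By \eqref{eq:gauge}, an edge $e=uv$ with open endpoints satisfies $y_{u,e}y_{v,e}^{-1}=\phi_u\phi_v^{-1}$. Along any open path from column $0$ to column $n$, the ordered product of these elements is $\pi_n$. The observer does not see which sites are open, so we must still show that $\pi_n$ can be recovered.

\emph{Step 3: good blocks.} Call an edge \emph{matched} if its endpoints report the same tag for it. This property is observable. An edge with two open endpoints is matched, and any other edge is matched with probability $1/R$.

For $0\le i<m_1$ and $0\le j<m_2$, define the block
\[
B_{ij}=(bi,bj,0,\dots,0)+\{0,\dots,2b\}^D .
\]
Call it \emph{good} if the event in (P2) holds in it and every matched edge inside it has two open endpoints. Otherwise call it \emph{bad}. Choose $b$, and then $R$, so that a block is bad with probability at most $\theta=32^{-18}$. Blocks whose indices agree modulo $3$ in both coordinates are disjoint, and their states are independent.

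Suppose two good blocks are horizontal or vertical neighbors. The distinguished component of the first contains a path across their overlap. That path has diameter at least $b$, so it also belongs to the distinguished component of the second. Hence a left-to-right path of good blocks contains an open path from column $0$ to column $n$, each edge of which lies in one of those blocks.

A \emph{barrier} is a self-avoiding path of blocks from the bottom row to the top row, with diagonal steps allowed. Call a realization of all the model's randomness \emph{typical} if fewer than half the blocks of every barrier are bad. There are at most $m_18^t$ barriers with $t$ blocks. Any set of at least $t/2$ blocks contains at least $t/18$ with independent states. Thus, in either model,
\[
\Pr\{\text{not typical}\}\le\sum_{t\ge m_2}m_1\,8^t\,2^t\,\theta^{t/18}=2m_12^{-m_2}\le\frac2d .
\]

\emph{Step 4: the oracle succeeds.} Set the control bits to $z$. Suppose a typical realization $\omega$ of $M_z$ and a typical realization $\omega'$ of $M_0$ produce the same outputs. Every barrier contains a block that is good in both. By planar duality on the rectangle of block indices, there is a left-to-right nearest-neighbor path of blocks that are good in both.

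These blocks contain a path from column $0$ to column $n$ that is open in $\omega$. Its edges are matched. Since its blocks are good in $\omega'$, the same path is open in $\omega'$. The product read from the outputs along this path equals $\sigma$ by $\omega$, and equals $1$ by $\omega'$. This is a contradiction.

The typical outputs of the two models therefore form disjoint sets, and their total variation distance is at least $1-4/d$.
\end{proof}

\begin{corollary}[Sharp threshold]
Let $\Gcal$ be $\Gcal_\Delta$ or $\Lcal_D$, and fix $k\ge1$ and $0<\varepsilon\le1/3$. If $\gamma<\gamma_c$, then for every fixed alphabet, $\varepsilon$-learning and $\varepsilon$-falsification in $\Mcal(\Gcal,\gamma)$ take polynomially many experiments. If $\gamma>\gamma_c$, then for every sufficiently large fixed alphabet, both tasks require $2^{\Omega(d)}$ experiments in the worst case for $\Gcal_\Delta$, and $2^{\Omega(\sqrt{d/\log d})}$ for $\Lcal_D$.
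\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:upper}, \ref{thm:degree} and~\ref{thm:lattice} with Lemma~\ref{lem:hidden}.
\end{proof}

\section{Worked example}

Place $\ell\ge3$ sites on a cycle, with independent uniform latent variables $U_v\in\Z_s$ on its edges. In $M_z$, an open site outputs $U_v-U_{v-1}$ if its control equals $z_v$, and a fresh uniform symbol otherwise. Let $M_0$ have independent uniform sites.

The differences sum to zero, and every proper subset of them is uniform. The two models therefore differ only when all controls are correct and all sites are free and open. The family is $s^{-\ell}$-hidden, with
\[
V(M_z,M_0)=\gamma^\ell(1-1/s).
\]
At $\gamma=1$, this gives a cost exponential in the component size. At any $\gamma<1$, a single closed site erases the discrepancy, so a long cycle is harmless. This is why the lower bounds above need error correction.

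The example also shows that the exponent in Theorem~\ref{thm:upper} cannot be an absolute constant. Taking $\varepsilon=\gamma^\ell/3$ and $d=2\ell$ forces $C\ge\log s/\log(1/\gamma)$.

\section{Failure modes and scope}

\paragraph{Alphabet size.} Our lower bounds use larger alphabets as $\gamma$ approaches $\gamma_c$. For a fixed alphabet, the results show that the threshold is at least $\gamma_c$ and tends to $\gamma_c$ as $s\to\infty$. We do not determine it for binary variables.

\paragraph{Other graphs.} Theorems~\ref{thm:local} and~\ref{thm:upper} apply to every confounding graph. We prove a matching threshold only for the two families studied. The supercritical lattice rate need not be optimal, and the critical lattice case remains open.

\paragraph{Computation and critics.} Polynomial-time learning is proved only for known graphs. The lower bounds are information-theoretic and bind every critic class. The oracle's critics are not claimed to be efficiently computable.

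\paragraph{Admissible experiments.} The positive results intervene on many variables at once and assume that the true system satisfies the strength bound.

\section{Discussion}

The threshold limits what intervention selection can achieve. Below it, uniformly random interventions already come within a polynomial of the oracle, by Corollary~\ref{cor:holder}. Adaptive rules can reduce the polynomial, but they are not needed for tractability. Above it, no acquisition rule avoids the lower bounds. In the hidden families, each intervention leaves all but a tiny fraction of candidates with exactly the same law, so the balanced separation assumed in \cite{eslami} fails for every fixed constant.

The results also give sensitivity parameters a role in experimental design. Suppose, for instance, that each variable is confounded with at most three others, and that hidden causes can lower a mechanism's probabilities by at most a factor $\Gamma$. Then $\gamma=1-1/\Gamma$. For $\Gamma<2$, a polynomial budget validates every interventional prediction. For any $\Gamma>2$, an exponential budget may be necessary.

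\section{Conclusion}

Large confounded components do not by themselves prevent the experimental validation of a causal generator. For bounded-degree and lattice confounding, the boundary is the percolation threshold. Below it, every large interventional error is visible to local critics under random experiments. Above it, a generator can be almost maximally wrong under some intervention and still pass, with high probability, any polynomial-size program of experiments.

\end{document}
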